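\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\query}[3]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{%
\textbf{#1}\\ \textbf{Input}: #2\\ \textbf{Output}: #3}}\par\medskip}

\title{Local vs.\ Global Sufficient Reasons:\\ A Short Proof of the Complexity Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficient reason is a set of features that determines the output of a classifier, either at one input or at all inputs. Bassan, Amir, and Katz showed that the minimal global sufficient reason is unique. They also showed that, under standard assumptions, selecting a smallest sufficient reason is harder globally than locally for linear models, and easier globally than locally for decision trees and neural networks. We give a short proof of these results, including the local bounds that they take from earlier work. It assumes only the completeness of textbook problems. The simplification comes from (i) identifying the minimal global reason directly; (ii) repeating one feature, so that checking and minimizing share a hardness proof; and (iii) encoding a quantified formula in a single hidden layer.

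The original polynomial-time bound for trees is also stated for general free binary decision diagrams, which its proof does not cover. For these we prove a randomized bound, and show that the deterministic claim is equivalent to a long-standing open problem.
\end{abstract}

\section{Introduction}

An explanation of an ML model may concern a single prediction or the model as a whole. Barcel\'o et al.~\cite{BMPS} proposed measuring interpretability by the cost of computing explanations, and determined this cost for several local queries. Bassan, Amir, and Katz~\cite{BAK} compared such queries with their global counterparts. Their main result concerns the smallest sets of features that determine the output. In passing from the local problem to the global one, the complexity rises from PTIME to coNP-complete for linear models. It falls from NP-complete to PTIME for decision trees, and from $\Sigma_2^P$-complete to coNP-complete for neural networks.

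The existing proof spans three papers. The global bounds in~\cite{BAK} rest on duality and uniqueness theorems. The local bounds come from~\cite{BMPS}, where the bound for neural networks relies in turn on a theorem of Umans about shortest implicants~\cite{Umans}.

\medskip\noindent\textbf{Our contributions.} We prove uniqueness (Theorem~\ref{thm:unique}) and both sides of all three separations (Theorem~\ref{thm:main}) without using any result of these papers. Three steps account for the savings.

\begin{enumerate}
\item \textbf{Uniqueness.} In~\cite{BAK}, four lemmas establish closure under intersection. Uniqueness follows, and duality then identifies the members of the minimal set. We name that set at the outset: it consists of the essential features. One observation then gives uniqueness and the coNP upper bounds.

\item \textbf{Global hardness.} In~\cite{BAK}, a Subset Sum reduction handles one candidate set, and a second argument rules out every other set of the same size. We repeat the tie-breaking feature until its copies alone exceed the size bound. The other features then need no analysis.

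\item \textbf{Local hardness.} We reduce directly from $\exists\forall$-DNF with an explicit network. This replaces Umans's theorem, the further reduction in~\cite{BMPS}, and the simulation of circuits by networks. It also shows that one hidden layer suffices.
\end{enumerate}

The remaining steps already had short proofs, which we include and credit in Section~\ref{sec:related}. The necessity, redundancy, and counting queries of~\cite{BAK} are separate results that we do not treat.

One qualification is needed. The bound for decision trees is stated in~\cite{BAK} for all free binary decision diagrams (FBDDs), but the algorithm given there enumerates paths, of which an FBDD can have exponentially many. We do not prove a deterministic polynomial bound for general FBDDs. Section~\ref{sec:fbdd} shows that such a bound is equivalent to derandomizing FBDD equivalence testing, and proves the separation for all FBDDs with a randomized algorithm.

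\section{Preliminaries}

\textbf{Complexity Classes.} Hardness refers to polynomial-time many-one reductions. We use the following complete problems.
\begin{itemize}
\item \emph{Subset Sum} asks, for positive integers $a_1,\dots,a_n,T$, whether $a\cdot x=T$ for some $x\in\{0,1\}^n$. \emph{Vertex Cover} asks whether some set of at most $k$ vertices meets every edge of a graph. Both are NP-complete~\cite{GJ}.
\item \emph{$\exists\forall$-DNF} asks whether $\exists u\,\forall v\,\varphi(u,v)$ holds for a DNF formula $\varphi$. It is $\Sigma_2^P$-complete~\cite{Stockmeyer,Wrathall}. When $u$ does not occur in $\varphi$, this is the DNF tautology problem, which is coNP-complete~\cite{GJ}.
\end{itemize}

\noindent\textbf{Setting.} A classifier is a function $f:\{0,1\}^n\to\{0,1\}$ on an explicitly listed set of features $[n]=\{1,\dots,n\}$. It \emph{accepts} $x$ if $f(x)=1$.

\medskip\noindent\textbf{Model Classes.} A \emph{Perceptron} accepts $x$ iff $w\cdot x+b>0$. A \emph{multi-layer Perceptron} (MLP) applies a Perceptron after zero or more hidden layers. Each hidden unit applies $\ReLU(t)=\max(0,t)$ to an affine function of the preceding layer. All coefficients are rational and written in binary.

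An \emph{FBDD} is a rooted directed acyclic graph with leaves labeled $0$ or $1$. Each internal node tests a feature and has one outgoing edge for each of its two values, and no path tests a feature twice. The output on $x$ is the label of the leaf to which $x$ leads. A \emph{decision tree} is an FBDD whose graph is a tree.

\section{Local and Global Sufficient Reasons}

A set $S\subseteq[n]$ is a \emph{local sufficient reason} for $\langle f,x\rangle$ if $f(z)=f(x)$ for every $z$ that agrees with $x$ on $S$. It is a \emph{global sufficient reason} for $f$ if this holds for every $x$. There are two local queries.

\query{CSR (Check Sufficient Reason)}{A model $f$, an input $x$, and a set $S$.}{Whether $S$ is a local sufficient reason for $\langle f,x\rangle$.}

\query{MSR (Minimum Sufficient Reason)}{A model $f$, an input $x$, and an integer $k\ge0$.}{Whether $\langle f,x\rangle$ has a local sufficient reason of size at most $k$.}

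The global queries \emph{G-CSR} and \emph{G-MSR} omit $x$ and ask the same questions about global sufficient reasons. Both of our local reductions take $x=\zero$ and have $f(\zero)=0$. In that case the definition reads:
\begin{equation}\label{eq:zero}
S\text{ is sufficient for }\langle f,\zero\rangle
\iff
\text{no accepted input vanishes on }S.
\end{equation}

\section{The Structure of Global Explanations}

\subsection{Uniqueness through Essential Features}

Feature $i$ is \emph{essential} if $f$ takes different values on two inputs that differ only at $i$. We call such a pair a \emph{witness} for $i$, and write $E(f)$ for the set of essential features. The next statement contains Theorem~4 of~\cite{BAK}.

\begin{theorem}\label{thm:unique}
A set $S$ is a global sufficient reason for $f$ iff $E(f)\subseteq S$. In particular, $E(f)$ is the unique subset-minimal global sufficient reason.
\end{theorem}

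\begin{proof}
If $S$ omits an essential feature, the two inputs of its witness agree on $S$ and have different outputs. Conversely, suppose that $E(f)\subseteq S$ and that $x,z$ agree on $S$. Change $x$ into $z$ one feature at a time. None of the changed features is essential, so the output never changes.
\end{proof}

The proof applies verbatim to any product of $n$ domains and any set of outputs. By the theorem, G-CSR asks whether $E(f)\subseteq S$, and G-MSR asks whether $|E(f)|\le k$.

\begin{corollary}\label{cor:conp}
G-CSR and G-MSR are in coNP for every class of models that can be evaluated in polynomial time.
\end{corollary}

\begin{proof}
A negative answer is certified by a witness for one feature outside $S$, or by witnesses for $k+1$ distinct features, respectively.
\end{proof}

\subsection{Repeating a Feature}

All of our global lower bounds come from one construction.

\begin{lemma}\label{lem:switch}
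Let $g,h$ be classifiers on $n$ features. For $x\in\{0,1\}^n$ and $y\in\{0,1\}^{n+1}$, put
\[
f(x,y)=\begin{cases}g(x)&\text{if }y=\zero,\\ h(x)&\text{otherwise.}\end{cases}
\]
Then each of the G-CSR instance $\langle f,[n]\rangle$ and the G-MSR instance $\langle f,n\rangle$ is positive iff $g=h$.
\end{lemma}

\begin{proof}
If $g=h$, then $E(f)\subseteq[n]$. If $g(x)\ne h(x)$ for some $x$, then flipping any $y_j$ at $(x,\zero)$ changes $f$, so all $n+1$ features $y_j$ are essential. Apply Theorem~\ref{thm:unique}.
\end{proof}

\section{The Complexity of Local and Global Interpretation}

Following~\cite{BAK}, a model class is \emph{strictly more locally c-interpretable} for a query if its local version lies in a class $\mathcal K$ and its global version is complete for a class strictly containing $\mathcal K$. Exchanging the two versions defines \emph{strictly more globally c-interpretable}.

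\begin{table}[ht]
\centering
\caption{The complexity of sufficient reasons. The suffix -C denotes completeness.}
\label{tab:main}
\medskip
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{\textbf{Perceptrons}}
&\multicolumn{2}{c}{\textbf{Decision trees}}
&\multicolumn{2}{c}{\textbf{MLPs}}\\
&Local&Global&Local&Global&Local&Global\\
\midrule
\textbf{CSR}&PTIME&coNP-C&PTIME&PTIME&coNP-C&coNP-C\\
\textbf{MSR}&PTIME&coNP-C&NP-C&PTIME&$\Sigma_2^P$-C&coNP-C\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
All entries of Table~\ref{tab:main} hold, and those for MLPs hold already with one hidden layer. Consequently:
\begin{enumerate}
\item If $\mathrm{PTIME}\ne\mathrm{NP}$, Perceptrons are strictly more locally c-interpretable for CSR and MSR.
\item If $\mathrm{PTIME}\ne\mathrm{NP}$, decision trees are strictly more globally c-interpretable for MSR.
\item If $\mathrm{coNP}\ne\Sigma_2^P$, MLPs are strictly more globally c-interpretable for MSR.
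\end{enumerate}
\end{theorem}

These are Theorems~5 and~7 and Propositions~6 and~8 of~\cite{BAK}, under the same complexity assumptions, with general FBDDs deferred to Section~\ref{sec:fbdd}. The consequences are read off the table. Propositions~\ref{prop:perceptron}--\ref{prop:mlp} prove the table, one model class at a time.

\subsection{The Locally Interpretable Case: Linear Models}

At a given input, the effect of each feature on a linear score is known. Globally, a feature of small weight matters only if the other features can produce a tie.

\begin{proposition}\label{prop:perceptron}
On Perceptrons, the queries CSR and MSR lie in PTIME, and their global versions are coNP-complete.
\end{proposition}

\begin{proof}
\textbf{Global.} Membership is Corollary~\ref{cor:conp}. Given a Subset Sum instance $(a,T)$, let $f$ accept $(x,y)$ iff
\[
(n+1)(a\cdot x-T)+y_1+\dots+y_{n+1}>0.
\]
Since $a\cdot x-T$ is an integer, this condition is $a\cdot x>T$ when $y=\zero$, and $a\cdot x\ge T$ otherwise. These two conditions agree for all $x$ iff the instance has no solution. Lemma~\ref{lem:switch} gives coNP-hardness of both queries.

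\textbf{Local.} Let $\sigma=2f(x)-1$. Flipping feature $i$ lowers the signed score $\sigma(w\cdot x+b)$ by $\sigma w_i(2x_i-1)$. Let $d_i$ be the maximum of this number and $0$. The least signed score of an input that agrees with $x$ on $S$ is then
\[
\sigma(w\cdot x+b)-\sum_{i\notin S}d_i.
\]
The set $S$ is sufficient iff this value is positive (for $\sigma=1$) or nonnegative (for $\sigma=-1$). This decides CSR. For MSR, test the $\min(k,n)$ features with the largest $d_i$, since they maximize the value.
\end{proof}

\subsection{The Globally Interpretable Case: Trees and Networks}

For trees and networks, the local problem involves a hard choice among candidate sets. Theorem~\ref{thm:unique} leaves the global problem with a single candidate.

\begin{proposition}\label{prop:tree}
On decision trees, MSR is NP-complete, and the other three queries lie in PTIME.
\end{proposition}

\begin{proof}
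\textbf{Global.} Feature $i$ is essential iff some path to a $0$-leaf and some path to a $1$-leaf give opposite values to no feature other than $i$. Indeed, the inputs of a witness follow two such paths. Conversely, given two such paths, set the features other than $i$ consistently with both, and then set $i$ as each path requires to obtain a witness. Inspecting all pairs of paths therefore computes $E(f)$, which answers both queries.

\textbf{Local.} Delete the edges that contradict $x$ on $S$. As no path repeats a feature, each remaining root-to-leaf path is followed by an input that agrees with $x$ on $S$. So $S$ is sufficient iff no leaf labeled $1-f(x)$ remains reachable. Thus CSR is in PTIME and MSR is in NP.

For hardness, take a graph on $[n]$ with $e$ edges, and let $f$ accept exactly the indicator vectors of its edges. The prefix tree of these $e$ strings, with each missing branch sent to a $0$-leaf, computes $f$ with at most $ne$ internal nodes. By~\eqref{eq:zero}, the sufficient reasons for $\langle f,\zero\rangle$ are exactly the vertex covers.
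\end{proof}

\begin{proposition}\label{prop:mlp}
On MLPs, MSR is $\Sigma_2^P$-complete, and the other three queries are coNP-complete. Hardness holds with one hidden layer.
\end{proposition}

\begin{proof}
\textbf{Global.} Membership is Corollary~\ref{cor:conp}. Hardness follows from Proposition~\ref{prop:perceptron}, since a hidden layer can copy its Boolean inputs.

\textbf{Local.} The definitions place CSR in coNP and MSR in $\Sigma_2^P$. For hardness, let $\varphi(u,v)$ be a DNF with $r$ terms, where $u=(u_1,\dots,u_m)$ and $m\ge1$. The features are $p_1,\dots,p_m$, $q_1,\dots,q_m$, and the variables $v$. Put
\[
A=\#\{i:p_i=q_i=1\},\qquad
B=\#\{i:p_i=q_i=0\},\qquad
C=\#\{\text{terms of $\varphi$ true at }(p,v)\},
\]
and let $f$ accept iff
\[
(m+r)A-B-C+1>0.
\]
Each count is a sum of conjunctions of literals. A conjunction of literals $\ell_1,\dots,\ell_s$ equals $\ReLU(\ell_1+\dots+\ell_s-s+1)$, where $\neg z$ is written as $1-z$. Hence $f$ has one hidden layer, with $2m+r$ units. Since $B+C\le m+r$,
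\[
f\text{ accepts}\iff A>0\ \text{ or }\ B=C=0.
\]
In particular, $f(\zero)=0$. Consider the MSR instance $\langle f,\zero,m\rangle$.

The input whose only ones are $p_i$ and $q_i$ is accepted, so by~\eqref{eq:zero} a sufficient reason meets each of the $m$ pairs $\{p_i,q_i\}$. If its size is at most $m$, it must therefore equal
\[
S_u=\{p_i:u_i=0\}\cup\{q_i:u_i=1\}
\]
for some $u\in\{0,1\}^m$. For any $u$, an input vanishing on $S_u$ has $A=0$, and it has $B=0$ iff $(p,q)=(u,\one-u)$. The accepted inputs vanishing on $S_u$ are thus the triples $(u,\one-u,v)$ with $\varphi(u,v)$ false. By~\eqref{eq:zero},
\[
S_u\text{ is sufficient for }\langle f,\zero\rangle\iff\forall v\ \varphi(u,v).
\]
So the MSR instance is positive iff $\exists u\,\forall v\,\varphi(u,v)$. When $u$ does not occur in $\varphi$, the same equivalence reduces DNF tautology to CSR.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

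\subsection{The Case of General FBDDs}\label{sec:fbdd}

The local half of Proposition~\ref{prop:tree} applies unchanged to FBDDs, so for them too CSR is in PTIME and MSR is NP-complete. The global algorithm also remains correct, but its running time is polynomial in the number of root-to-leaf paths. The same limitation applies to the algorithm in Appendix~G of~\cite{BAK}, which associates one path with each leaf. An FBDD for parity has $O(n)$ nodes, two leaves, and $2^n$ paths, so neither argument gives a polynomial bound for general FBDDs. We can prove the following.

\begin{proposition}\label{prop:fbdd}
On FBDDs, G-CSR and G-MSR are in coRP. Each is in PTIME iff it can be decided in deterministic polynomial time whether two FBDDs compute the same function.
\end{proposition}

Here coRP means that a randomized polynomial-time algorithm always accepts positive instances and rejects negative ones with probability at least $1/2$. The proof is in Appendix~\ref{app:fbdd}.

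The separation therefore extends to all FBDDs in this form: G-MSR has a randomized polynomial-time algorithm, while MSR has none unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Removing the randomness amounts to derandomizing the equivalence problem studied by Blum, Chandra, and Wegman~\cite{BCW}. That question is listed as open in~\cite{DM}, and we know of no solution.

\section{Related Work}\label{sec:related}

The uniqueness theorem and the global entries of Table~\ref{tab:main} are due to Bassan, Amir, and Katz~\cite{BAK}, and the local entries to Barcel\'o et al.~\cite{BMPS}. Bassan, Huang, and Katz~\cite{BHK} later studied probabilistic versions through monotonicity and supermodularity.

Essential variables are a classical notion~\cite{CH}, and changing one coordinate at a time is a folklore argument. The closest later work is that of Capdevielle and Cifuentes~\cite{CC}, who call essential features \emph{useful}. They relate usefulness to necessity and relevancy, and connect it to model equivalence by means of one switch variable. Lemma~\ref{lem:switch} pads this switch to $n+1$ variables so that it also handles a cardinality bound. The equivalence in Proposition~\ref{prop:fbdd} carries their observation over to G-CSR and G-MSR.

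Encoding a subset sum through a tie-breaking feature is the idea of the reduction in~\cite{BAK}, and it appears earlier in work on weighted voting games~\cite{PK,MM}. The sorting algorithm for Perceptrons comes from~\cite{BMPS,MGCIN}, and the comparison of pairs of paths from~\cite{BAK}. Audemard et al.~\cite{ABBKLM} reduce Vertex Cover to MSR on trees. The particular tree we use is that of~\cite[Lemmas~8 and~11]{CC}, up to complementation.

Representing an existential variable by two features under a tight budget is a standard device. Sandrock, G\"artner, and Malhotra~\cite{SGM} use it to reduce $\exists\forall$-DNF to MSR for graph neural networks. Their network is fixed, so their reduction must also encode the formula in the input and force every explanation to preserve it. Proposition~\ref{prop:mlp} applies the device to MLPs, where three counts and one threshold suffice.

\section{Conclusion}

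The global sufficient reasons of a classifier are the supersets of its essential features. Together with one short reduction for each model class, this gives the local and global complexity of sufficient reasons for linear models, decision trees, and neural networks. For general FBDDs the global queries admit a randomized polynomial-time algorithm. Whether they admit a deterministic one is exactly the open question about FBDD equivalence.

\section*{Impact Statement}

This paper concerns proofs of complexity bounds, and we foresee no direct societal consequences.

\appendix
\section{Proof of Proposition~\ref{prop:fbdd}}\label{app:fbdd}

This appendix is not needed for Theorems~\ref{thm:unique} and~\ref{thm:main}. It uses the Schwartz--Zippel lemma~\cite{Schwartz}: a nonzero rational polynomial of total degree at most $d$ vanishes at a uniformly random point of $[N]^n$ with probability at most $d/N$.

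\medskip\noindent\textbf{Membership in coRP.} We use the arithmetization of~\cite{BCW}. Assign to each leaf its label. Assign to a node that tests feature $i$ the polynomial
\[
(1-X_i)P_0+X_iP_1,
\]
where $P_0$ and $P_1$ are the polynomials of its $0$-child and $1$-child. Feature $i$ is not tested below this node, so by induction all these polynomials are multilinear. The polynomial $P$ at the root agrees with $f$ on $\{0,1\}^n$. A multilinear polynomial that vanishes on $\{0,1\}^n$ is zero. Hence
\[
Q_i=P|_{X_i=1}-P|_{X_i=0}
\]
is nonzero iff $i\in E(f)$.

Let $N$ be the least power of two with $N\ge2n^2$. Draw $\rho\in[N]^n$ uniformly, and compute $\widehat E=\{i:Q_i(\rho)\ne0\}$ by evaluating the diagram from the leaves upward. This takes polynomial time, since every node value is an integer of absolute value at most $(2N)^n$. We always have $\widehat E\subseteq E(f)$. By the Schwartz--Zippel lemma and a union bound, equality holds with probability at least $1-n^2/N\ge1/2$. By Theorem~\ref{thm:unique}, the tests $\widehat E\subseteq S$ and $|\widehat E|\le k$ are coRP algorithms for G-CSR and G-MSR.

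\medskip\noindent\textbf{Relation to equivalence testing.} To fix feature $i$ to a value $c$ in an FBDD, redirect both edges of every node testing $i$ to its $c$-child. Feature $i$ is essential iff the diagrams for $c=0$ and $c=1$ compute different functions. So $n$ equivalence tests compute $E(f)$ and answer both global queries.

Conversely, let $g$ and $h$ be FBDDs on $n$ features. Form a chain of nodes testing $y_1,\dots,y_{n+1}$, linked by their $0$-edges. Send every $1$-edge of the chain to the root of $h$, and the last $0$-edge to the root of $g$. This is an FBDD for the function in Lemma~\ref{lem:switch}, so either global query decides whether $g=h$. \qed

\end{document}
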